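# Spurious Convergence in Varying Coefficient Growth Regressions with Interactive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent growth regressions let coefficients vary with income and absorb common shocks with estimated factors. We ask what such a regression reports when log incomes are random walks, so that there is no convergence to find. Suppose $q\ge1$ more factors are fitted than exist. In wide panels, the estimated speed of convergence at each income level is asymptotically $c_q/T$ times the ratio of short-run to long-run growth variance at that level, where $c_q=\pi^2/(2\sum_{k\ge q}k^{-2})$. Differences in the persistence of shocks therefore appear as differences in convergence, and can imitate a middle income trap. When $N$ and $T$ are comparable and shocks are Gaussian white noise, there is a discontinuous phase transition. Spurious convergence occurs below an explicit threshold for $T/N$, which rises from $9/16$ to $(3\pi/8)^4$ as $q$ grows, and vanishes above it. With overlapping multi-year growth rates, a standard information criterion can itself select the surplus factors. For fixed $T$, we extend Nickell's unit root formula to any number of factors.

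## 1 Introduction

Since Barro (1991), the coefficient on initial income in a growth regression has been read as a speed of convergence. Durlauf, Kourtellos and Minkin (2001) allow it to depend on the level of development. Feng, Gao and Peng (2019), henceforth FGP, combine such varying coefficients with variable selection and the interactive effects of Bai (2009). Their application regresses overlapping five-year growth rates on functions of log income at the start of each window. An information criterion selects six factors. The coefficient on income is hump-shaped, which they relate to the middle income trap.

Three features of this design interact, although they have mostly been studied separately.

The first is that the development index is the running sum of the dependent variable. With country effects this produces the bias of Nickell (1981), which equals $-3/(T+1)$ at a unit root (Harris and Tzavalis, 1999) and is larger with incidental trends (Phillips and Sul, 2007). Under serial correlation, a ratio of long-run to short-run variances enters the corresponding unit root tests (Levin, Lin and Chu, 2002). Quah (1996) and Barro (2015) discuss what biases of this kind mean for convergence. In these bias formulas, the functions of time that are projected out are known in advance.

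The second is that the factors, and their number, are estimated. Moon and Weidner (2017) derive the dynamic bias for stationary regressions with a known number of factors. Moon and Weidner (2015) prove that surplus factors do not affect the limit distribution when errors are i.i.d. normal and feed back into the regressors with summable coefficients. They explain that this can fail if the extra principal components are driven by estimation error in the slope, and they construct an example with a slower rate. Their summability condition excludes a unit root.

The third is that persistent data generate factors of their own. Onatski and Wang (2021) show that the principal components of independent random walks are cosine waves, and that information criteria mistake them for factors. Their remedy involves differencing the data. A growth rate is already differenced, but any nonzero coefficient on income puts the random walk back into the residual.

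This suggests a question that seems not to have been asked: *what coefficient function does the FGP regression report if no country converges at all?* We answer it in closed form. Least squares can improve its fit by inventing mean reversion, because the surplus factors remove most of the random walk that this adds to the residual. We find the resulting function, the exact panel shapes for which it appears, and a condition under which the information criterion supplies the surplus factors. In particular, the robustness theorem of Moon and Weidner (2015) does not extend to a unit root, even with i.i.d. normal errors. FGP's theorems are not contradicted, since they assume a stationary index that is independent of the errors.

Section 2 sets out the model and Section 3 gives the results. Section 4 evaluates them at the dimensions of the FGP study, and Section 5 concludes. Appendix A states the preliminary lemmas and proves the main results. Appendix B proves the lemmas.

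## 2 A Varying Coefficient Growth Regression without Convergence

### 2.1 Income Paths

The log income of country $i=1,\dots,N$ is
$$z_{it}=a_i+\kappa(\gamma_i'F_t+S_{it}),\qquad S_{it}=\varepsilon_{i1}+\dots+\varepsilon_{it}. \tag{2.1}$$
Here $a_i$ is initial income, $F_t\in\mathbb R^{r_0}$ is a common cycle, and $\kappa>0$ is the scale of the shocks. We allow $r_0=0$. Country shocks are permanent, so there is no convergence. Average growth over $h\ge1$ periods is
$$y_{it}=\frac{z_{i,t+h}-z_{it}}h=\kappa(\gamma_i'f_t+u_{it}),\qquad t=1,\dots,T, \tag{2.2}$$
where $f_t=(F_{t+h}-F_t)/h$ and $u_{it}=(S_{i,t+h}-S_{it})/h$. Each country also has time-invariant characteristics $x_i$, such as geography or colonial history. We write $w_i=(x_i,a_i)$.

### 2.2 The Fitted Regression

The researcher regresses $y_{it}$ on $g(x_i,z_{it})$ and $r$ interactive effects, with $g$ in a linear sieve space $\mathcal G$. The FGP specification with regressors $z_{it}$ and $x_i$ has $g(x,z)=z\beta_0(z)+x'\beta_1(z)$.

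Let $s_k(A)$ be the $k$th largest singular value of $A$, and put $d_r(A)=\sum_{k>r}s_k^2(A)$. After the factors are concentrated out, the least squares criterion is proportional to
$$Q_r(g)=\frac1{N\kappa^2}\,d_r\big([\,y_{it}-g(x_i,z_{it})\,]_{N\times T}\big). \tag{2.3}$$
This is the unpenalized criterion that FGP use after variable selection. Let $\hat g$ be any estimator with $Q_r(\hat g)\le\inf_{\mathcal G}Q_r+o_P(1)$. No bound on the parameters is imposed. Define
$$\hat b(w)=-T\,\partial_z\hat g(w).$$
The estimated speed of convergence of a country of type $w$ is $\hat b(w)/T$. With $T=50$, the familiar two per cent a year corresponds to $\hat b=1$. The number of surplus factors is $q=r-r_0$, and it is held fixed.

## 3 Asymptotic Results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm sp}$ for the spectral norm, and $\|b\|_2^2=E\,b(w_i)^2$. The letter $C$ denotes a finite constant that may change between occurrences.

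**Assumption 1.**

1. The vectors $(w_i,\gamma_i,\{\varepsilon_{it}\}_t)$ are i.i.d. over $i$ with a fixed law, and $(w_i,\gamma_i)$ is bounded.
2. Given $(w_i,\gamma_i)$, the process $\varepsilon_{it}$ has mean zero and is covariance stationary, with autocovariances $\sigma_l(w_i)$. Uniformly in the conditioning variables, $\sum_l(1+|l|)|\sigma_l|\le C$, $\inf_\xi\sum_l\sigma_l\cos(l\xi)\ge1/C$, and $E\exp(\sum_t\alpha_t\varepsilon_{it})\le\exp(C\|\alpha\|^2)$ for all finite vectors $\alpha$.
3. The average spectrum $\xi\mapsto\sum_lE[\sigma_l(w_i)]\cos(l\xi)$ is largest at $\xi=0$.
4. The $F_t$ are nonrandom and bounded. If $r_0\ge1$, then $s_{r_0}(f)\to\infty$, where $f=(f_1,\dots,f_T)'$.
5. $\kappa^2T\to0$.

**Assumption 2.**

1. The space $\mathcal G$ is fixed and finite dimensional. Its elements are twice continuously differentiable in $z$. The variables $g(w_i)$ and $\partial_zg(w_i)$ and the function $\partial_z^2g$ are bounded.
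2. If $\partial_zg(w_i)=0$ a.s., then $\partial_zg\equiv0$. If $\alpha'\gamma_i+g(w_i)=0$ a.s., then $\alpha=0$ and $g=0$.

Assumption 1.2 lets volatility and persistence depend on income and on country characteristics. Assumption 1.3 holds if average autocovariances are nonnegative. Assumption 1.4 makes the true factors detectable in growth rates and transitory in levels. Assumption 1.5 says that accumulated shocks are small relative to income differences across countries. Assumption 2 imposes smoothness and excludes exact collinearity. The loadings may be correlated with income.

Define the long-run variance, the $h$-period variance and their ratio:
$$\omega^2(w)=\sum_l\sigma_l(w),\qquad v_h(w)=h^{-1}\operatorname{Var}(S_{ih}\mid w_i=w),\qquad V_h=v_h/\omega^2 .$$
Thus $1/V_1$ is the limiting variance ratio of Cochrane (1988). Let $\mathcal B=\{\partial_zg:g\in\mathcal G\}$. Let $\Pi$ be the projection on $\mathcal B$ for the inner product $E[\omega^2b_1b_2]$. Finally, put
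$$\tau_q=\sum_{k\ge q}\frac1{\pi^2k^2},\qquad c_q=\frac1{2\tau_q}\quad(q\ge1),\qquad c_0=0 .$$
Then $c_1=3$ and $c_q\sim\pi^2q/2$.

### 3.1 The Wide Case

In the *wide case*, $h/T\to0$ and $T/(hN)\to0$. The horizon $h$ may be fixed or may diverge. If it diverges, panels with $T$ proportional to $N$ are included.

**Theorem 3.1.** *Under Assumptions 1 and 2, in the wide case, for every $q\ge0$,*
$$\|\hat b-c_q\,\Pi V_h\|_2\to_P0 .$$

The estimate has two components. Its height $c_q$ depends only on the number of surplus factors. Its shape is the best sieve approximation to the variance ratio.

For example, let $\varepsilon_{it}$ be a Gaussian AR(1) process with coefficient $\varphi(a_i)\in[0,0.9]$. Then $V_1=(1-\varphi)/(1+\varphi)$. Suppose $\varphi=1/2$ at middle incomes and $\varphi=0$ at the extremes. With $h=1$ and a rich sieve, middle income countries appear to converge three times more slowly than the others. Aguiar and Gopinath (2007) argue that shocks to trend growth are indeed more important in emerging economies than in rich ones. In the same way, a characteristic that predicts persistence acquires a varying coefficient, although it has no effect on expected growth.

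Surplus factors need not be the researcher's choice. FGP minimize
$$\mathrm{PIC}(r)=\hat\sigma_r^2\Big(1+r\,\frac{N+T}{NT}\log NT\Big),$$
where $\hat\sigma_r^2=\kappa^2Q_r(\hat g)/T$ is the mean squared residual. Let $\hat r$ minimize PIC over $0\le r\le r_{\max}$, with $r_{\max}$ fixed.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, and let $\mathcal G$ contain the function $z$. Suppose $h/T\to0$ and*
$$\frac{h}{(1+T/N)\log NT}\to\bar h\in(0,\infty].$$
*If $\bar h\,\{1+c_q/(2q)\}>1$ for some $1\le q\le r_{\max}-r_0$, then $\Pr(\hat r>r_0)\to1$. The estimator with $\hat r$ factors satisfies $\|\hat b-c_{\hat r-r_0}\|_2\to_P0$.*

### 3.2 The Proportional Case

In the *proportional case*, $h=1$, $N\to\infty$, $T/N\to\rho\in(0,\infty)$, and the $\varepsilon_{it}$ are i.i.d. $N(0,1)$ and independent of $(w_i,\gamma_i)$. A surplus factor now has two competing uses. It can fit sampling noise, or it can remove the random walk that a nonzero slope adds to the residual.

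For $q\ge1$, put $n_q=q(q-1)(2q-1)/6$ and
$$\vartheta_q=\frac{\pi^2\tau_qn_q}{q^2},\qquad \nu_q=\frac{1+3\vartheta_q+\sqrt{1-3\vartheta_q}}{2(1+\vartheta_q)},\qquad \rho_q=\Big\{\frac{c_q\nu_q(3-2\nu_q)}{4q}\Big\}^2. \tag{3.1}$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold in the proportional case. Let $q\ge1$, and let $\mathcal G$ contain the function $z$.*

1. *If $\rho>\rho_q$, then $\|\hat b\|_2\to_P0$.*
2. *If $\rho<\rho_q$, then $\|\hat b-c_q(\rho)\|_2\to_P0$, where the constant $c_q(\rho)$ is the unique solution in $[3c_q/4,\,c_q]$ of*
$$c^3(1-c/c_q)=2\pi^2n_q\,\rho. \tag{3.2}$$
3. *The thresholds satisfy $9/16=\rho_1\le\rho_2\le\cdots$ and $\rho_q\to(3\pi/8)^4\approx1.926$.*
4. *For every $\rho>0$, with probability tending to one, $Q_r$ has a local minimizer $\tilde g$ with $\|T\partial_z\tilde g\|_2=o_P(1)$.*

The spurious speed therefore does not fade gradually as the panel lengthens. It keeps at least three quarters of its wide-panel value up to the threshold, and then drops to zero. Below the threshold the correct answer survives as a local minimum, so a search for the global minimum leads away from it.

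### 3.3 The Fixed $T$ Case

**Proposition 3.1.** *Let Assumptions 1 and 2 hold with $T$ fixed, $N\to\infty$, $h=1$, $r_0=0$, and $\sigma_l=0$ for $l\ne0$. Let $\mathcal G$ contain the function $z$. For $1\le r\le T-2$, in the norm $\|\cdot\|_2$,*
$$-\partial_z\hat g\ \to_P\ \frac{2(T-r)}{\sum_{k=r}^{T-1}\csc^2(k\pi/2T)} .$$

Since $\sum_{k=1}^{T-1}\csc^2(k\pi/2T)=2(T^2-1)/3$, the case $r=1$ returns the classical value $3/(T+1)$.

## 4 Implications for Empirical Work

Table 1 evaluates the formulas. With fifty annual growth rates per country and six fitted factors, independent random walks appear to close almost half of their income gap each year.

**Table 1: Spurious convergence with $q$ surplus factors**

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Constant $c_q$ | 3.00 | 7.65 | 12.50 | 17.39 | 22.30 | 27.22 |
| Threshold $\rho_q$ for $T/N$ | 0.563 | 1.002 | 1.235 | 1.376 | 1.468 | 1.534 |
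| Speed at $T=50$ (Proposition 3.1) | 0.059 | 0.147 | 0.236 | 0.322 | 0.405 | 0.485 |

The FGP panel has $N=89$, $h=5$ and $T$ of about 50. Its ratio $T/N\approx0.56$ is well below $\rho_q$ for $q\ge2$. Its value of $\bar h$ is about $0.38$, which meets the condition of Corollary 3.1 for $q=2,\dots,6$. Its leading estimated factor is nearly constant over time and accounts for 88 per cent of the residual variation. Our mechanism also produces a dominant constant factor, which offsets the level $\hat g(w_i)$.

These calculations do not show that the FGP findings are false. Their regression has further time-varying regressors, actual incomes trend, and Assumption 1.5 is only a rough description of their data. They also report $\beta_0(z)$, whereas our results concern the total slope $\partial_zg$. The calculations show that zero is the wrong benchmark for that slope, and that a flat curve is the wrong benchmark for its shape. The theory suggests two checks: whether the estimated speed rises roughly linearly with $r$, and whether its shape follows the variance ratio.

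## 5 Conclusion

When incomes do not converge, a varying coefficient growth regression with surplus factors estimates the persistence of growth shocks, scaled by a constant that grows with the number of those factors. We have found this constant and, for Gaussian white noise, the exact panel shape at which the effect disappears. We have also shown that overlapping growth rates can lead the information criterion to choose the surplus factors. The analysis holds the sieve fixed. It does not cover permanent common shocks, true convergence at rate $1/T$, or the boundary $\rho=\rho_q$.

## References

Aguiar, M. and Gopinath, G. (2007). Emerging market business cycles: the cycle is the trend. *Journal of Political Economy* 115, 69–102.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

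Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis* 97, 1382–1408.

Barro, R. J. (1991). Economic growth in a cross section of countries. *Quarterly Journal of Economics* 106, 407–443.

Barro, R. J. (2015). Convergence and modernisation. *Economic Journal* 125, 911–942.

Cochrane, J. H. (1988). How big is the random walk in GNP? *Journal of Political Economy* 96, 893–920.

Durlauf, S. N., Kourtellos, A. and Minkin, A. (2001). The local Solow growth model. *European Economic Review* 45, 928–940.

Feng, G., Gao, J. and Peng, B. (2019). An integrated panel data approach to modelling economic growth. arXiv:1903.07948.

Harris, R. D. F. and Tzavalis, E. (1999). Inference for unit roots in dynamic panels where the time dimension is fixed. *Journal of Econometrics* 91, 201–226.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

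Levin, A., Lin, C.-F. and Chu, C.-S. J. (2002). Unit root tests in panel data: asymptotic and finite-sample properties. *Journal of Econometrics* 108, 1–24.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory* 33, 158–195.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49, 1417–1426.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89, 591–614.

Phillips, P. C. B. and Sul, D. (2007). Bias in dynamic panel estimation with fixed effects, incidental trends and cross section dependence. *Journal of Econometrics* 137, 162–188.

Quah, D. T. (1996). Empirics for economic growth and convergence. *European Economic Review* 40, 1353–1375.

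Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

## Appendix A: Preliminary Lemmas and Proofs of the Main Results

### A.1 Notation

All projections are orthogonal. We write $P_A$ for the projection on the columns of $A$, $M_A=I-P_A$, and $\langle A,B\rangle=\operatorname{tr}A'B$. Let $\Gamma=(\gamma_1,\dots,\gamma_N)'$, $U=[u_{it}]$ and $\Sigma=E[U'U]/N$.

For $g\in\mathcal G$, put $b=-T\partial_zg$, $b_i=b(w_i)$, and
$$\ell_i=-\frac{g(w_i)}\kappa,\qquad X_{it}=-\frac{g(x_i,z_{it})-g(w_i)}\kappa,\qquad X^0_{it}=\frac{b_iS_{it}}T .$$
Then
$$NQ_r(g)=d_r(R),\qquad R=\Gamma f'+\ell1_T'+U+X. \tag{A.1}$$
By Assumption 2, $X$ depends on $g$ only through $b\in\mathcal B$, and does so linearly. We measure the level term by $\Lambda(g)=\sqrt T\|g\|_2/\kappa$. Since $\|\cdot\|_2$ is a norm on the finite-dimensional space $\mathcal G$,
$$\|b\|_2\le C\kappa\sqrt T\,\Lambda(g). \tag{A.2}$$
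Let $\bar P$ project on the span of the columns of $\Gamma$ and all vectors $(g(w_i))_{i\le N}$ with $g\in\mathcal G$. Its rank is bounded.

Let $\phi_0=T^{-1/2}1_T$, $M=I-\phi_0\phi_0'$ and $K=T^{-2}M[\min(s,t)]_{s,t\le T}M$. Let $D$ be the $(T-1)\times T$ difference matrix and let $^+$ denote the pseudoinverse. Then $M=D^+D$ and $D[\min(s,t)]D'=I$, so $T^2K=(D'D)^+$. Hence $K$ has the eigenpairs
$$\phi_k(t)=\sqrt{2/T}\cos\frac{k\pi(t-1/2)}T,\qquad \mu_k=\frac1{4T^2\sin^2(k\pi/2T)},\qquad 1\le k<T .$$
We have $\mu_k\le1/(4k^2)$, $\mu_k\to(k\pi)^{-2}$ and $\operatorname{tr}K\to1/6$.

Let $e=M_f\phi_0/\|M_f\phi_0\|$. Then $M_2=M_f-ee'$ projects out both $f$ and $\phi_0$.

To treat the two cases together, set $\rho=0$ in the wide case and define
$$\bar\omega^2=E\omega^2,\qquad\lambda_+=\bar\omega^2(1+\sqrt\rho)^2,\qquad \theta=E[b^2\omega^2],\qquad \chi(\lambda)=\frac{(\lambda-\sqrt\rho)_+^2}{\lambda},$$
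with $\chi(0)=0$. The limiting criterion is
$$\Psi(b)=2\sqrt\rho-E[bv_h]+\frac\theta6-\sum_{k=1}^{q-1}\chi\Big(\frac\theta{k^2\pi^2}\Big). \tag{A.3}$$

### A.2 Preliminary Lemmas

**Lemma A.1.**

1. *If $\operatorname{rank}\Delta\le k$, then $|d_j(B+\Delta)-d_j(B)|\le2k\|B\|_{\rm sp}\|\Delta\|_{\rm sp}+k\|\Delta\|_{\rm sp}^2$.*
2. *If $L$ has rank $k$ and $\|Z\|_{\rm sp}\le\delta\le s_k(L)$, then for all $j\ge0$,*
$$|d_{k+j}(L+Z)-d_j(M_LZM_{L'})|\le400k\delta^3/s_k(L).$$

**Lemma A.2.** *Let $\Xi$ be an $N_1\times N_2$ standard Gaussian matrix, with $N_1/N\to1$ and $N_2/N\to\rho>0$. Let $H$ be an independent $N_1\times m$ matrix with $H'H/N\to_P\operatorname{diag}(1+\lambda_1,\dots,1+\lambda_m)$, where $\lambda_1\ge\dots\ge\lambda_m\ge0$. Put $\lambda_k=0$ for $k>m$. Then, for fixed $k$,*
$$s_k^2([H,\Xi])/N\to_P(1+\sqrt\rho)^2+\chi(\lambda_k).$$

The next three lemmas hold under Assumptions 1 and 2, in both the wide and the proportional case.

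**Lemma A.3.** *Uniformly in $b\in\mathcal B$:*

1. *For fixed $j,k\ge0$, $\|P_f\phi_k\|\to0$ and $\phi_j'\Sigma\phi_k\to\bar\omega^21\{j=k\}$. Also $\|\Sigma\|_{\rm sp}\le\bar\omega^2$.*
2. *$\|X\|=O_P(\sqrt N)\|b\|_2$ and $\|X-X^0\|+\|\bar PX\|=o_P(\sqrt N)\|b\|_2$.*
3. *The spectral norm and the trace of $N^{-1}MX'XM-\theta K$ are $o_P(1)\|b\|_2^2$. Also $\|X(M-M_2)\|=o_P(\sqrt N)\|b\|_2$.*
4. *$2N^{-1}\langle U,XM\rangle=-E[bv_h]+o_P(1)\|b\|_2$.*
5. *$\|U\|_{\rm sp}^2/N\le\lambda_++o_P(1)$. In the wide case, moreover, $\|\bar PU\|=o_P(\sqrt N)$, $\|U'U/N-\Sigma\|_{\rm sp}=o_P(1)$, and $\|M(U'X+X'U)M\|_{\rm sp}=o_P(N)\|b\|_2$.*

**Lemma A.4.** *Fix $k\ge1$ and $C$. Uniformly over $\|b\|_2\le C$ and over projections $M_1\succeq I-\bar P$,*
$$N^{-1}s_k^2\big(M_1(U+X)M_2\big)=\lambda_++\chi\big(\theta/(k\pi)^2\big)+o_P(1).$$

**Lemma A.5.**

1. *For each $r\ge0$ there is $c>0$ such that, uniformly on $\mathcal G$,*
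$$Q_r(g)\ge\|U\|^2/N-O_P(1)(1+\|b\|_2)+(c-o_P(1))\|b\|_2^2 .$$

*In the remaining parts, $r=r_0+q$ with $q\ge0$.*

2. *$Q_r(0)\le\|U\|^2/N$ and $Q_r(0)=Q_{r_0}(0)-q\lambda_++o_P(1)$.*
3. *For each $C$, $\inf_{\Lambda(g)\le C}Q_r(g)\ge Q_r(0)-o_P(1)$.*
4. *Fix $C$ and any sequence $\Lambda_N\to\infty$. Uniformly over $g$ with $\|b\|_2\le C$ and $\Lambda(g)\ge\Lambda_N$, the difference $Q_r(g)-Q_r(0)$ equals $\Psi(b)+o_P(1)$ if $q\ge1$, and tends to $+\infty$ in probability if $q=0$.*

### A.3 Proofs of the Main Results

Parts 1 and 2 of Lemma A.5 give $\|\hat b\|_2=O_P(1)$. Part 3 holds for every fixed $C$. We may therefore choose $\Lambda_N\to\infty$ so slowly that it also holds with $C=\Lambda_N$, and that $\kappa\sqrt T\Lambda_N\to0$. Put $\mathcal G_N=\{g:\Lambda(g)\le\Lambda_N\}$. By (A.2),
$$\sup_{\mathcal G_N}\|b\|_2\to0,\qquad \inf_{\mathcal G_N}Q_r=Q_r(0)+o_P(1). \tag{A.4}$$
Outside $\mathcal G_N$, part 4 applies.

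**Proof of Theorem 3.1.** If $q=0$, part 4 gives $\Pr(\hat g\in\mathcal G_N)\to1$, and the claim follows from (A.4).

Let $q\ge1$ and $b^*=c_q\Pi V_h$. This function is nonrandom, and its norm is bounded. Since $\chi(\lambda)=\lambda$ in the wide case,
$$\Psi(b)=\tau_qE[\omega^2b^2]-E[bv_h]=\tau_qE[\omega^2(b-b^*)^2]-\tau_qE[\omega^2b^{*2}].$$
On $\mathcal G_N$ we have $\Psi(b)=o(1)$. Hence $Q_r(g)-Q_r(0)\ge\Psi(b)-o_P(1)$ uniformly over all $g$ with $\|b\|_2\le C$.

For an upper bound, take a nonrandom $g^*$ with $-T\partial_zg^*=b^*$. If $g^*\notin\mathcal G_N$, evaluate $Q_r$ at $g^*$. Otherwise $b^*=o(1)$, and we evaluate it at $0$. In both cases $\inf Q_r\le Q_r(0)+\Psi(b^*)+o_P(1)$.

It follows that $\Psi(\hat b)\le\Psi(b^*)+o_P(1)$. This proves the theorem, because $\omega^2\ge1/C$. Together with Lemma A.5(2), the argument also gives, for $q\ge0$,
$$Q_{r_0+q}(\hat g)=Q_{r_0}(0)-q\bar\omega^2-\tfrac12c_qE[\omega^2(\Pi V_h)^2]+o_P(1).\qquad\blacksquare \tag{A.5}$$

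**Proof of Corollary 3.1.** The conditions imply $h\to\infty$ and $T/(hN)\to0$, so we are in the wide case. Also $V_h\to1$ uniformly and $1\in\mathcal B$, so $\Pi V_h\to1$.

Write $p_{NT}=(N+T)\log(NT)/(NT)$. Then $p_{NT}T/h\to1/\bar h$ and $p_{NT}\to0$. By Chebyshev's inequality, $\|U\|^2/N=(T/h)(\bar\omega^2+o_P(1))$. By Lemma A.5(1)–(2), $Q_{r_0}(0)=\|U\|^2/N+O_P(1)$. Hence (A.5) yields
$$T\kappa^{-2}\{\mathrm{PIC}(r_0+q)-\mathrm{PIC}(r_0)\}\to_P\bar\omega^2\,(q/\bar h-q-c_q/2).$$
This limit is negative for the $q$ in the statement.

It remains to exclude $r<r_0$. Since $p_{NT}Q_{r_0}(0)=O_P(1)$, it suffices to show that $\inf Q_r-Q_{r_0}(0)\to_P\infty$. Lemma A.5(1) handles large $\|b\|_2$. For bounded $\|b\|_2$,
$$Q_r(g)\ge Q_{r_0}(g)+s_{r_0}^2(RM)/N,\qquad s_{r_0}(RM)\ge s_{r_0}(\Gamma f'M)-O_P(\sqrt N).$$
Here $Q_{r_0}(g)\ge Q_{r_0}(0)-O_P(1)$. Moreover $s_{r_0}(\Gamma f'M)/\sqrt N\to_P\infty$, by Assumptions 1.4 and 2.2 and Lemma A.3(1).

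The last claim is Theorem 3.1 applied to finitely many values of $q$. $\blacksquare$

**Proof of Theorem 3.2.** Here $\omega^2=v_1=1$. Let $\psi(c)$ be the value of $\Psi$ at the constant function $c\ge0$. Then
$$\Psi(b)=\psi(\|b\|_2)+\|b\|_2-Eb\ \ge\ \psi(\|b\|_2),$$
with equality only when $b$ is a nonnegative constant. It is therefore enough to minimize $\psi$.

*Step 1: existence of a threshold.* Put $\eta=\sqrt\rho$ and $\lambda_k=c^2/(k\pi)^2$. Then
$$\psi(c)=2\eta-c+\tau_qc^2+\sum_{k=1}^{q-1}\{\lambda_k-\chi(\lambda_k)\}.$$
The quantity $\lambda-\chi(\lambda)$ equals $\lambda$ for $\lambda\le\eta$, and $2\eta-\eta^2/\lambda$ otherwise. It is nonnegative and nondecreasing in $\eta$. So $\min\psi$ is continuous and strictly increasing in $\eta$. It equals $-c_q/2$ at $\eta=0$ and is at least $2\eta-c_q/2$. Hence it has a unique zero $\eta_q>0$. By (A.3), $\psi$ is nonincreasing in $q$, so $\eta_q$ is nondecreasing in $q$.

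*Step 2: the minimizer when $0<\eta\le\eta_q$.* Put $\xi=c/(\pi\sqrt\eta)$. For an integer $j\ge0$ with $j\le\xi\le j+1\le q$,
$$\psi(c)=c\Big\{\frac{\sqrt\eta}\pi\frac{J(\xi)}\xi-1\Big\},\qquad J(\xi)=2(j+1)-\frac{n_{j+1}}{\xi^2}+t_j\xi^2,$$
where $t_j=\sum_{k>j}k^{-2}<1/(j+\frac12)$.

We claim that $J(\xi)/\xi$ is strictly decreasing on $(0,q]$. Indeed,
$$\xi J'-J=3n_{j+1}/\xi^2+t_j\xi^2-2(j+1).$$
For $j=0$ this is at most $\pi^2/6-2<0$. For $j\ge1$ it is convex in $\xi^2$. Its values at $\xi=j$ and $\xi=j+1$ are smaller than
$$-1+\frac1{2j}+\frac1{4j+2}\qquad\text{and}\qquad-1+\frac1{2j+2}+\frac1{4j+2},$$
respectively. Both numbers are negative, which proves the claim.

Any minimizer of $\psi$ has $\psi\le0$, and hence $c>0$. If it had $\xi<q$, the claim would show that increasing $c$ lowers $\psi$. So $\xi\ge q$. Near such a point,
$$\psi(c)=2q\eta-c+\tau_qc^2-\frac{\pi^2n_q\rho}{c^2},\qquad \psi'(c)=\frac{2\pi^2n_q\rho-c^3(1-c/c_q)}{c^3}. \tag{A.6}$$
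The function $c^3(1-c/c_q)$ increases up to $3c_q/4$ and decreases afterwards. A minimizer must therefore solve (3.2) on the decreasing branch. So it is unique and lies in $[3c_q/4,c_q]$.

*Step 3: the value of the threshold.* At $\eta=\eta_q$, write the minimizer as $c=\nu c_q$. The equations $\psi'=\psi=0$ become
$$2\pi^2n_q\eta^2=c^3(1-\nu),\qquad 2q\eta=c(3/2-\nu).$$
Eliminating $\eta$ gives
$$(1+\vartheta_q)\nu^2-(1+3\vartheta_q)\nu+\tfrac94\vartheta_q=0 .$$
The bound on $t_{q-1}$ gives $\vartheta_q\le(q-1)/(3q)<1/3$. At $\nu=3/4$ the left side equals $(9\vartheta_q-3)/16<0$. Since $\nu\ge3/4$, it is the larger root $\nu_q$. Hence $\eta_q^2=\rho_q$.

For $q=1$ we have $\nu_1=1$ and $\rho_1=9/16$. As $q\to\infty$, we have $\vartheta_q\to1/3$, $\nu_q\to3/4$ and $c_q/q\to\pi^2/2$. Thus $\eta_q\to9\pi^2/64$. This proves part 3.

*Step 4: the estimator.* If $\rho>\rho_q$, then $\min\Psi>0$. Lemma A.5(4) forces $\hat g\in\mathcal G_N$ with probability tending to one, and part 1 follows from (A.4).

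If $\rho<\rho_q$, the continuous function $\Psi$ has a negative minimum, attained only at $c_q(\rho)$. By (A.4), the function $g=-c_q(\rho)z/T$ eventually lies outside $\mathcal G_N$. Its criterion value is $Q_r(0)+\min\Psi+o_P(1)$. So $\hat g\notin\mathcal G_N$ with probability tending to one, and $\Psi(\hat b)\le\min\Psi+o_P(1)$. This proves part 2.

For part 4, consider the compact ball $\{g:T\|g\|_2\le\epsilon\}$. On it, $\Psi(b)\ge2\sqrt\rho-C\epsilon$, which is positive for small $\epsilon$. With probability tending to one, a minimizer of $Q_r$ over the ball therefore lies in $\mathcal G_N$. That set is eventually contained in the interior of the ball. $\blacksquare$

**Proof of Proposition 3.1.** With $T$ fixed, Taylor's theorem gives $\|X-X^0\|=o_P(\sqrt N)\|b\|_2$. Also $\operatorname{Cov}(u_{is},S_{it}\mid w_i)=\omega^2(w_i)1\{s<t\}$. The law of large numbers then gives, uniformly over bounded $b$,
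$$N^{-1}M(U+X)'(U+X)M\to_PE[\omega^2(1-b/T)]\,M+\theta K .$$
Since the rows of $U+X^0$ are conditionally independent and centred, $\|\bar P(U+X)\|=o_P(\sqrt N)$. The proof of Lemma A.5(1) applies because $\mu_{r+1}>0$, so $\|\hat b\|_2=O_P(1)$.

If $\Lambda(g)\ge\kappa^{-1/2}$, Lemma A.1(2) with $L=\ell1_T'$ gives
$$Q_r(g)=(T-r)\bar\omega^2-(1-r/T)E[\omega^2b]+E[\omega^2b^2]\sum_{k=r}^{T-1}\mu_k+o_P(1).$$
Otherwise $\|b\|_2=o(1)$ by (A.2), and
$$Q_r(g)\ge d_r\big((I-\bar P)(U+X)\big)/N=(T-r)\bar\omega^2+o_P(1).$$
The quadratic in the first of these displays is uniquely minimized at the constant $b=(1-r/T)/(2\sum_{k=r}^{T-1}\mu_k)$. Its minimum is below $(T-r)\bar\omega^2$. Hence $\hat b$ converges to that constant. Dividing by $T$ gives the result. $\blacksquare$

## Appendix B: Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** (1) We have $d_j(B)=\min_P\|B(I-P)\|^2$ over projections $P$ of rank at most $j$. Expand the square and use $|\langle B(I-P),\Delta\rangle|\le k\|B\|_{\rm sp}\|\Delta\|_{\rm sp}$.

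(2) We use the argument of Wedin (1972). Put $A=L+Z$ and $s=s_k(L)$. Let $P_1$ and $P_2$ project on the leading $k$ left and right singular vectors of $A$. Then
$$A^\perp=(I-P_1)A=A(I-P_2)$$
satisfies $d_{k+j}(A)=d_j(A^\perp)$ and $\|A^\perp\|_{\rm sp}\le\delta$.

It follows that $(I-P_1)L$ and $L(I-P_2)$ have spectral norm at most $2\delta$. For projections of equal rank, $\|P-\tilde P\|_{\rm sp}=\|P(I-\tilde P)\|_{\rm sp}$. So $P_1-P_L$ and $P_2-P_{L'}$ have spectral norm at most $2\delta/s$. Now
$$A^\perp-M_LZM_{L'}=(I-P_1)LP_{L'}(I-P_2)+(P_L-P_1)Z(I-P_2)+M_LZ(P_{L'}-P_2).$$
This matrix has rank at most $5k$ and spectral norm at most $8\delta^2/s$. Apply part 1. $\blacksquare$

**Proof of Lemma A.2.** We use the eigenvalue transition of Baik, Ben Arous and Péché (2005), in the real form of Baik and Silverstein (2006, Theorems 1.1–1.3). Combined with the Marchenko–Pastur law, it says the following. Let $H^*$ be independent of $\Xi$, with i.i.d. $N(0,\operatorname{diag}(1+\lambda_1,\dots,1+\lambda_m))$ rows. Then $s_k^2([H^*,\Xi])/N$ converges to $(1+\lambda_k)(1+\rho/\lambda_k)$ if $\lambda_k>\sqrt\rho$, and to $(1+\sqrt\rho)^2$ otherwise. This is the limit in the lemma.

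Take $H^*$ independent of $(H,\Xi)$. By rotation invariance of $\Xi$, the law of the singular values of $[H,\Xi]$ depends on $H$ only through $H'H$. We may therefore replace $H$ by $H^*(H^{*\prime}H^*)^{-1/2}(H'H)^{1/2}$. This matrix is within $o_P(\sqrt N)$ of $H^*$. $\blacksquare$

**Proof of Lemma A.3.** Each quantity involving $b$ is linear or quadratic in it, and $\mathcal B$ is finite dimensional. It therefore suffices to fix $b$. Conditionally on $(w_i,\gamma_i)$, Assumption 1.2 gives, uniformly and with $S_{i0}=0$,
$$E|S_{it}-S_{is}|^j\le C_j|t-s|^{j/2},\qquad\operatorname{Cov}(S_{is},S_{it})=\omega^2(w_i)\min(s,t)+O(1). \tag{B.1}$$

(1) Extend $\phi_k$ by zero outside $\{1,\dots,T\}$. The sequence $\phi_k(\cdot-l)-\phi_k$ has $\ell^1$ norm $O(|l|/\sqrt T)$ and squared $\ell^2$ norm $O(|l|/T)$. Hence
$$f'\phi_k=h^{-1}\sum_tF_t\{\phi_k(t-h)-\phi_k(t)\}=O(T^{-1/2}),$$
which gives $\|P_f\phi_k\|\to0$.

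Next, $\sum_tu_{it}\phi_k(t)=\sum_t\varepsilon_{it}\tilde\phi_k(t)$, where $\tilde\phi_k=h^{-1}\sum_{l=1}^h\phi_k(\cdot-l)$ and $\|\tilde\phi_k-\phi_k\|\to0$. Therefore
$$\phi_j'\Sigma\phi_k=\sum_lE[\sigma_l]\,\langle\phi_j,\phi_k(\cdot-l)\rangle+o(1)\to\bar\omega^21\{j=k\}.$$
Finally, the moving average filter has gain at most one, so Assumption 1.3 gives $\|\Sigma\|_{\rm sp}\le\bar\omega^2$.

Since $I-M_2=P_f+ee'$, we also obtain
$$\|e-\phi_0\|\to0,\qquad\|(M-M_2)\phi_k\|\to0\quad\text{for fixed }k. \tag{B.2}$$

(2) By Taylor's theorem,
$$TX_{it}=b_i(S_{it}+\gamma_i'F_t)+\Phi_i(S_{it}+\gamma_i'F_t), \tag{B.3}$$
where $\Phi_i(0)=\Phi_i'(0)=0$ and $|\Phi_i''|\le C\kappa$. By (B.1),
$$E\|X^0\|^2\le CN,\qquad E\|X-X^0\|^2\le CN(T^{-1}+\kappa^2T)=o(N).$$
Given all $(w_i,\gamma_i)$, the rows of $X^0$ are independent and centred. Hence $E\|\bar PX^0\|^2\le C\,E\operatorname{tr}\bar P=O(1)$.

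(3) By part 2 we may replace $X$ by $X^0$. The matrix $N^{-1}MX^{0\prime}X^0M$ is an average of i.i.d. rank-one matrices whose traces have bounded second moments. Its deviation from its mean is thus $O_P(N^{-1/2})$, both in Frobenius norm and in trace. By (B.1), its mean is $\theta K+M\Delta M$, where $\Delta$ has entries $O(T^{-2})$. This proves the first claim.

It follows that
$$\|X(M-M_2)\|^2/N=\theta\sum_k\mu_k\|(M-M_2)\phi_k\|^2+o_P(1).$$
The sum tends to zero by (B.2) and dominated convergence.

(4) Let $\bar S_i=T^{-1}\sum_{t\le T}S_{it}$. Telescoping gives
$$\frac2T\sum_{t=1}^Tu_{it}(S_{it}-\bar S_i)=\frac1{hT}\sum_{j=1}^h\big\{(S_{i,T+j}-\bar S_i)^2-(S_{ij}-\bar S_i)^2\big\}-\frac1{hT}\sum_{t=1}^T(S_{i,t+h}-S_{it})^2 .$$
By (B.1), both squares in braces have conditional mean $\omega^2T/3+O(h)$. So the right side has conditional mean $-v_h(w_i)+O(h/T)$. Its second moment is bounded. Multiplying by $b_i$ and averaging over $i$ proves the claim for $X^0$.

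It remains to show that $\langle U,(X-X^0)M\rangle=o_P(N)$. Dropping $M$ changes this quantity by at most $\|U\phi_0\|\,\|X-X^0\|=o_P(N)$. By (B.3),
$$T(X_{it}-X_{it}^0)=b_i\gamma_i'F_t+\Phi_i(S_{it})+O\big(\kappa(1+|S_{it}|)\big).$$
We bound the contribution of each term to $\langle U,X-X^0\rangle/N$. The first has mean zero and variance $O(1/(NT))$. The third is $O_P(\kappa\sqrt T)$.

For the second, let $I_i$ be the primitive of $\Phi_i$ with $I_i(0)=0$, so that $|I_i(s)|\le C\kappa|s|^3$. Then
$$hu_{it}\Phi_i(S_{it})=I_i(S_{i,t+h})-I_i(S_{it})+O\big(\kappa(|S_{it}|+|S_{i,t+h}|)(S_{i,t+h}-S_{it})^2\big).$$
Summing over $t$ leaves $2h$ values of $I_i$. By (B.1),
$$E\Big|T^{-1}\sum_tu_{it}\Phi_i(S_{it})\Big|\le C\kappa\sqrt T\to0 .$$

(5) In the proportional case, the bound on $\|U\|_{\rm sp}$ is Lemma A.2 with $m=0$. Consider the wide case, and write $u_i$ for the $i$th row of $U$. Its conditional second moment satisfies $E\|u_i\|^2\le CT/h$. Hence $E\|\bar PU\|^2\le CT/h=o(N)$.

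Theorem 9 of Koltchinskii and Lounici (2017) applies to i.i.d. centred vectors whose linear forms have sub-Gaussian norm at most a constant times their standard deviation. For such vectors it gives
$$\|U'U/N-\Sigma\|_{\rm sp}=O_P\Big(\sqrt{\|\Sigma\|_{\rm sp}\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N\Big).$$
The hypothesis holds by Assumption 1.2, and $\operatorname{tr}\Sigma/N\le CT/(hN)\to0$. With part 1, this also gives the bound on $\|U\|_{\rm sp}$.

In the last claim we may now replace $X$ by $X^0$. By (B.1), the expected squared Frobenius distance of $U'X^0/N$ from its mean is $O(T/(hN))$. The mean has $(s,t)$ entry
$$T^{-1}E\big[b\,\{\zeta(s-t)-\zeta(s)\}\big],\qquad\zeta(d)=h^{-1}\sum_{j=1}^h\sum_{l\ge d+j}\sigma_l .$$
Multiplication by $M$ on the right removes the term $\zeta(s)$. By Assumption 1.2,
$$\sum_{d\in\mathbb Z}|\zeta(d)+\zeta(-d)-\omega^2|\le Ch .$$
After symmetrizing, $M$ also removes the constant $\omega^2$. What remains is a Toeplitz matrix of spectral norm $O(h/T)$, multiplied by $M$ on both sides. $\blacksquare$

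**Proof of Lemma A.4.** *Wide case.* By Lemma A.3, in spectral norm,
$$N^{-1}M_2(U+X)'M_1(U+X)M_2=M_2(\Sigma+\theta K)M_2+o_P(1).$$
The $k$th eigenvalue of $M_2(\Sigma+\theta K)M_2$ is at most $\bar\omega^2+\theta\mu_k$. Testing on the span of $\phi_1,\dots,\phi_k$ gives the matching lower bound up to $o(1)$, by Lemma A.3(1) and (B.2).

*Proportional case.* Singular values are monotone in $M_1$, so it suffices to treat $M_1=I$ and $M_1=I-\bar P$. By Lemma A.3(2), the singular values divided by $\sqrt N$ are Lipschitz in $b$ with an $O_P(1)$ constant. We may therefore fix $b$, and we may replace $X$ by $X^0$.

Since $\operatorname{Cov}(u_{is},S_{it})=1\{s<t\}$, row $i$ of $(U+X^0)M$ is conditionally Gaussian with covariance $(1-b_i/T)M+b_i^2K$. In the basis $\phi_1,\dots,\phi_{T-1}$, this matrix has entries
$$\xi_{ij}\,(1-b_i/T+b_i^2\mu_j)^{1/2},$$
where the $\xi_{ij}$ are i.i.d. standard normal and independent of all $(w_i,\gamma_i)$.

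Fix $m\ge k$ and make two changes.

- Replace the entries with $j>m$ by $\xi_{ij}$. The expected squared Frobenius norm of this change is at most $CN(T^{-1}+m^{-3})$.
- Replace the projection $M-M_2$ by a nonrandom projection of the same rank whose range is orthogonal to $\phi_0,\dots,\phi_m$. By (B.2), it can be chosen at distance $o(1)$. The singular values then move by $o_P(\sqrt N)$.

Let $H$ denote the first $m$ columns. In suitable orthonormal bases, the resulting matrix consists of $M_1H$ and an independent standard Gaussian block of size $(N-O(1))\times(T-O(1))$. Since $\|\bar PH\|=O_P(1)$,
$$H'M_1H/N\to_P\operatorname{diag}\big(1+\theta/(j\pi)^2\big)_{j\le m}.$$
Apply Lemma A.2, and then let $m\to\infty$. $\blacksquare$

**Proof of Lemma A.5.** (1) By (A.1),
$$NQ_r(g)\ge d_r(RM_2)=\|(U+X)(M-P)\|^2$$
for some projection $P\preceq M$ of rank at most $k=r+r_0$. Expanding the square bounds this below by
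$$\|U\|^2-(k+1)\|U\|_{\rm sp}^2-2|\langle U,XM\rangle|-2\sqrt k\,\|U\|_{\rm sp}\|X\|+s_{k+1}^2(XM).$$
Now apply Lemma A.3. The last term, divided by $N$, is $\theta\mu_{k+1}+o_P(1)\|b\|_2^2$, and $\theta\ge\|b\|_2^2/C$.

(2) The inequality holds because $\Gamma f'$ has rank at most $r$. Put $U_0=M_\Gamma UM_f$. If $r_0\ge1$, then $s_{r_0}(\Gamma f')/\sqrt N\to_P\infty$, and Lemma A.1(2) gives $NQ_r(0)=d_q(U_0)+o_P(N)$. If $r_0=0$, this is immediate.

Next, $s_k(M_\Gamma UM_2)\le s_k(U_0)\le\|U\|_{\rm sp}$. Lemmas A.3(5) and A.4 give $s_k^2(U_0)/N\to_P\lambda_+$. Hence
$$Q_r(0)=\|U_0\|^2/N-q\lambda_++o_P(1). \tag{B.4}$$

(3) All estimates are uniform over $\Lambda(g)\le C$. On this set, $\|\ell1_T'\|=O_P(\sqrt N)$, and $\|b\|_2=o(1)$ by (A.2). Put $B=M_\Gamma(\ell1_T'+U)M_f$. As in part 2,
$$NQ_r(g)=d_q(B+M_\Gamma XM_f)+o_P(N).$$
For a projection $P$ of rank at most $q$,
$$\|(B+M_\Gamma XM_f)(I-P)\|^2-\|B(I-P)\|^2=2\langle B(I-P)M_f,X\rangle+O(\|X\|^2).$$
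The matrix $B(I-P)M_f-UM$ has bounded rank and spectral norm $O_P(\sqrt N)$. By Lemma A.3(2) and (4), the right side is therefore $o_P(N)$, uniformly in $P$. Thus $NQ_r(g)=d_q(B)+o_P(N)$.

In the wide case,
$$d_q(B)\ge d_q\big((I-\bar P)UM_f\big)\ge d_q(U_0)-\|\bar PU\|^2=d_q(U_0)-o_P(N).$$

In the proportional case, fix the function $\bar g=\sqrt Tg/\kappa$, and write $\bar g(w)$ for the vector of its sample values. Then
$$B=M_\Gamma UM_2+He',\qquad H=M_\Gamma\{Ue-\|M_f\phi_0\|\,\bar g(w)\}.$$
The two summands are conditionally independent and have orthogonal row spaces. Moreover $\|H\|^2/N\to_P1+\lambda$, where $\lambda=\operatorname{plim}\|M_\Gamma\bar g(w)\|^2/N$. Lemma A.2 gives
$$\{d_q(B)-d_q(U_0)\}/N\to_P\lambda-\chi(\lambda)1\{q\ge1\}\ \ge0 .$$
By Lemma A.1(1), the left side is Lipschitz on the compact set $\|\bar g\|_2\le C$, with an $O_P(1)$ constant. The lower bound is therefore uniform.

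(4) Write
$$L=\Gamma f'+\ell1_T'=\big[\Gamma,\ -g(w)/\|g\|_2\big]\,\big[f,\ \Lambda(g)\phi_0\big]' .$$
By Assumption 2.2, the smallest singular value of the first factor is at least $\sqrt N/C$, uniformly in $g$, with probability tending to one. That of the second factor diverges, by Assumption 1.4 and Lemma A.3(1). So $L$ has rank $r_0+1$, and $s_{r_0+1}(L)/\sqrt N\to_P\infty$ uniformly.

Let $q\ge1$ and $M_1=M_L$, so that $M_1\succeq I-\bar P$. Lemma A.1(2) gives
$$NQ_r(g)=\|M_1(U+X)M_2\|^2-\sum_{k=1}^{q-1}s_k^2\big(M_1(U+X)M_2\big)+o_P(N). \tag{B.5}$$
By Lemma A.3(2)–(3), the matrix $M_1XM_2-XM$ has norm $o_P(\sqrt N)$. Its rank is bounded, so its inner product with $U$ is $o_P(N)$. Hence
$$\|M_1(U+X)M_2\|^2/N=\|M_1UM_2\|^2/N-E[bv_h]+\theta/6+o_P(1). \tag{B.6}$$

Next,
$$\|U_0\|^2-\|M_1UM_2\|^2=\|M_\Gamma Ue\|^2+\|(M_\Gamma-M_1)UM_2\|^2 .$$
The first term on the right is $N(\bar\omega^2+o_P(1))$. This follows from Chebyshev's inequality, Lemma A.3(1), (B.2) and $\|P_\Gamma Ue\|=O_P(1)$.

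In the second term, $M_\Gamma-M_1$ projects on one direction in the range of $\bar P$. The term equals $N(\rho+o_P(1))$, uniformly in $g$. In the wide case this is Lemma A.3(5). In the proportional case it holds because $\|N^{-1}\bar PUM_2U'\bar P-\rho\bar P\|_{\rm sp}\to_P0$, by the law of large numbers.

Combining these facts with (B.4)–(B.6) and Lemma A.4 gives
$$Q_r(g)-Q_r(0)=(\lambda_+-\bar\omega^2-\rho)-E[bv_h]+\frac\theta6-\sum_{k=1}^{q-1}\chi\Big(\frac\theta{k^2\pi^2}\Big)+o_P(1).$$
In both cases $\lambda_+-\bar\omega^2-\rho=2\sqrt\rho$. The right side is therefore $\Psi(b)+o_P(1)$.

Finally, let $q=0$. Then $Q_{r_0}(g)=Q_{r_0+1}(g)+s_{r_0+1}^2(R)/N$. The first term is $Q_{r_0}(0)+O_P(1)$, by part 2 and the case $q=1$. The second term diverges, because $s_{r_0+1}(R)\ge s_{r_0+1}(L)-O_P(\sqrt N)$. $\blacksquare$
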